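# Generalization Bounds for Stochastic Gradient Descent via Localized Gaussian Widths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the gradient of a loss is within $\xi$ of that of a piecewise strongly convex and smooth function with $P$ pieces. Park, Şimşekli and Erdogdu proved that SGD with constant step size $\eta$ then has generalization error $O(\sqrt{\log n\log(nP)/(\eta n)}+\xi)$ on $n$ samples. We replace this bound by an entropy integral that uses all accuracies at once. If $\exp(u^{-p})$ pieces suffice at accuracy $u$, the rate improves from $n^{-1/(2+p)}$ to $n^{-1/2}$ for $p<2$ and to $n^{-1/p}$ for $p>2$. At a single accuracy, we obtain $O(\sqrt{\log(nP)/n}+\xi)$ over all trajectories, and $O(\sqrt{\log(2P)/n}+\xi)$ under data-independent sampling. For bounded gradients, the bounds do not deteriorate as the step size shrinks, and they allow varying step sizes, a case left open by the earlier analysis. Lower bounds show that these rates are optimal.

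## 1 Introduction

Let $f(\theta;z)$ be a possibly non-convex loss on a convex set $\Theta\subset\mathbb R^d$, and let $z_1,\dots,z_n$ be i.i.d. copies of a random variable $Z\in\mathcal Z$. The population and empirical risks are

$$F(\theta):=\mathbb E f(\theta;Z),\qquad \hat F(\theta):=\frac1n\sum_{i=1}^n f(\theta;z_i).$$

We seek bounds on the generalization error $|\hat F-F|$ at the iterates of stochastic gradient descent (SGD) that grow neither with $d$ nor with the number of iterations.

Algorithmic stability gives such bounds for strongly convex losses [HRS16]. Park, Şimşekli and Erdogdu [PSE22] showed that uniform stability can fail once the loss has two strongly convex pieces, and they covered the set of SGD trajectories instead. Their main result, Theorem 2.2, concerns gradients that are $\xi$-close to those of a function with $P$ strongly convex and smooth pieces. After a burn-in period, and simultaneously for all initializations and index sequences, it gives

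$$|\hat F(\theta^{(t)})-F(\theta^{(t)})|=O\Big(\sqrt{\frac{T\log(nP)}{n}}+\xi\Big),\qquad T\asymp\frac{\log n}{\eta}.\tag{1}$$

Here $T$ is the number of steps that SGD needs to forget its past. The closest improvement known to us is due to Sachs et al. [SEHKS23, Theorem 8]. For one piece and a fixed index sequence, they obtain $O(\sqrt{T/n})$ using a ghost sample, and they note that the argument extends to several pieces.

Both proofs count the possibilities for the last $T$ updates. They therefore give only $\widetilde O(n^{-1/4})$ at $\eta=n^{-1/2}$, and nothing at $\eta=1/n$. Moreover, (1) uses one approximation of the loss, which is wasteful when $P$ grows quickly as $\xi\to0$. We address both issues by measuring trajectories through their Gaussian width.

- **Localized Gaussian widths for SGD.** We show that the iterates approach a set whose Gaussian width is controlled by an entropy integral of the number of pieces. The estimate does not involve the dimension or the step sizes.
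- **Sharper generalization bounds.** Theorem 2.1 removes $T$ from (1), and also removes $\log n$ under data-independent sampling. For losses that need infinitely many pieces, it can improve the exponent of $n$ even at a fixed step size.
- **Matching lower bounds.** Theorem 2.2 shows that the resulting rates are optimal, as is the way the condition number enters the integral.

**Notation and problem setup.** We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B_R^d(x)$ for a closed ball, $[k]=\{1,\dots,k\}$ and $a\vee b=\max\{a,b\}$. The set $\Theta\subseteq\mathcal B_R^d(0)$ is compact and convex with nonempty interior, and $\Pi$ is the projection onto it. We fix $0<\alpha\le\beta$ and put $\kappa=\beta/\alpha$. A function $h$ is $\alpha$-strongly convex if $h-\frac\alpha2\|\cdot\|^2$ is convex, and $\beta$-smooth if $\nabla h$ is $\beta$-Lipschitz.

A *schedule* consists of a horizon $t\ge0$, step sizes $\eta_1,\dots,\eta_t\in(0,1/\beta]$, and probability vectors $q_1,\dots,q_t$ on $[n]$. Starting at $\theta^{(0)}\in\Theta$, it generates

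$$\theta^{(s)}=\Pi\Big(\theta^{(s-1)}-\eta_s\sum_{i=1}^nq_{s,i}\nabla f(\theta^{(s-1)};z_i)\Big),\qquad s\in[t].\tag{2}$$

Point masses $q_s$ give ordinary SGD, and other choices give mini-batches. As in [PSE22], $\nabla f$ may be an auxiliary gradient: the upper bounds treat it as an arbitrary vector field. We take $\mathcal Z$ standard Borel and $f,\nabla f$ Borel, so that suprema over trajectories are universally measurable.

## 2 Main results

Section 2.1 proves the geometric inequality behind our approach. Section 2.2 states the generalization bound, and Section 2.3 examines its sharpness.

### 2.1 A localized width estimate: Unions of contractions

The Gaussian width of a nonempty bounded set $K\subset\mathbb R^k$ is

$$w(K):=\mathbb E\sup_{x\in K}\langle x,g\rangle,\qquad g\sim N(0,I_k).$$

An SGD step replaces the set of possible iterates by a union of its images, one for each sample and piece. To iterate a bound on the width of this union, we need the coefficient of $w(K)$ to be exactly one. Maurer's chain rule [Mau14] treats general families of maps, but has a large constant in that position. Gaussian concentration gives coefficient one, with an error proportional to the diameter of the union. In the next lemma, the error depends only on how far the maps move points.

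**Lemma 2.1.** *Let $S_1,\dots,S_N:K\to\mathbb R^k$ be $1$-Lipschitz, with $\|S_ax-x\|\le D$ for all $a$ and $x\in K$. Then*

$$w\Big(\bigcup_{a=1}^NS_a(K)\Big)\le w(K)+\frac\pi2D\sqrt{2\log N}.$$

*Proof.* By approximation, assume that $K$ is finite. We use a classical motion in twice the dimension [Ale85, BC02]. For $u\in[0,\pi]$, let

$$y_{a,x}(u)=\Big(\frac{x+S_ax}2+\cos u\,\frac{x-S_ax}2,\ \ \sin u\,\frac{x-S_ax}2\Big)\in\mathbb R^{2k}.$$

This path joins $(x,0)$ to $(S_ax,0)$ at speed at most $D/2$, and

$$\|y_{a,x}-y_{a,x'}\|^2=\frac{1+\cos u}2\|x-x'\|^2+\frac{1-\cos u}2\|S_ax-S_ax'\|^2.$$

The right side is nonincreasing in $u$. Hence $\langle y_{a,x}-y_{a,x'},\dot y_{a,x}-\dot y_{a,x'}\rangle\le0$.

Fix $a$ and $u<\pi$. The points $y_{a,x}$, $x\in K$, are distinct, so the cones

$$C_x=\{g:\langle y_{a,x}-y_{a,x'},g\rangle>0\text{ for all }x'\ne x\}$$

partition $\mathbb R^{2k}$ up to a null set. For $\lambda>0$, the translates $C_x-\lambda\dot y_{a,x}$ are still disjoint. Indeed, if $g-\lambda\dot y_{a,x}=g'-\lambda\dot y_{a,x'}$ with $g\in C_x$, $g'\in C_{x'}$ and $x\ne x'$, then

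$$0<\langle y_{a,x}-y_{a,x'},g-g'\rangle=\lambda\langle y_{a,x}-y_{a,x'},\dot y_{a,x}-\dot y_{a,x'}\rangle\le0.$$

Define $Y_a=\langle\dot y_{a,x},g\rangle$ on $C_x$. Completing the square in the Gaussian density gives

$$\mathbb Ee^{\lambda Y_a}=\sum_xe^{\lambda^2\|\dot y_{a,x}\|^2/2}\,\mathbb P(g\in C_x-\lambda\dot y_{a,x})\le e^{\lambda^2D^2/8}.$$

Consequently, $\mathbb E\max_aY_a\le\inf_{\lambda>0}\{\lambda^{-1}\log N+\lambda D^2/8\}=\frac D2\sqrt{2\log N}$.

The right derivative of $u\mapsto\max_{a,x}\langle y_{a,x}(u),g\rangle$ equals $\langle\dot y_{a,x},g\rangle$ for some maximizing pair $(a,x)$. That pair is also a maximizer within its own family $a$, so the derivative is almost surely at most $\max_aY_a$. Integrate over $u\in[0,\pi]$ and take expectations. ∎

### 2.2 Non-convex case: Piecewise approximations at all accuracies

The first two assumptions are those of [PSE22]. The third is used to make the bound independent of the step size. Theorem 4.1 dispenses with it for a fixed step size.

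**Assumption 1 (Weak Lipschitz continuity).** For some $f_0:\Theta\to\mathbb R$, every function $f(\cdot;z)-f_0$ is $L$-Lipschitz.

**Assumption 2 (Bounded deviation).** $|f(\theta;z)-f(\theta;z')|\le B$ for all $\theta,z,z'$.

**Assumption 3 (Bounded gradients).** $\|\nabla f(\theta;z)\|+\alpha R\le G$ for all $\theta,z$.

**Definition 1.** For $u\ge0$, let $P(u)$ be the least integer $P$ with the following property, or $\infty$ if there is none. For each $z$, there are a partition $\mathcal P_1,\dots,\mathcal P_P$ of $\Theta$, with empty cells allowed, and $\alpha$-strongly convex, $\beta$-smooth functions $h_1,\dots,h_P$ on $\Theta$ such that

$$\|\nabla f(\theta;z)-\nabla h_p(\theta)\|\le u\qquad\text{for }\theta\in\mathcal P_p.$$

The associated entropy integral is

$$\mathcal E(\xi):=\int_0^G\sqrt{\log P\big(\xi\vee (u/\sqrt\kappa)\big)}\,du.$$

The function $P(\cdot)$ is nonincreasing, and $h=\frac\alpha2\|\cdot\|^2$ shows that $P(G)=1$. The hypothesis of (1) is exactly $P(\xi)\le P$.

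**Theorem 2.1.** *Let Assumptions 1–3 hold. Fix $\xi\ge0$, $\delta\in(0,1)$ and $\bar\theta\in\Theta$. For an absolute constant $C$, consider the inequality*

$$
\begin{aligned}
|\hat F(\theta^{(t)})-F(\theta^{(t)})|\le{}&\frac{CL}{\alpha}\cdot\frac{G\sqrt{\log N}+\mathcal E(\xi)}{\sqrt n}+\frac{4L\xi}\alpha+B\sqrt{\frac{2\log(2/\delta)}n}\\
&+2L\|\theta^{(0)}-\bar\theta\|\exp\Big(-\frac\alpha2\sum_{s=1}^t\eta_s\Big).
\end{aligned}\tag{3}
$$

*(a) With probability at least $1-\delta$, (3) holds with $N=2n$, simultaneously for all initializations and all schedules.*

*(b) For each fixed schedule, with probability at least $1-\delta$, (3) holds with $N=2$, simultaneously for all initializations.*

**Remark.** Part (a) allows the step sizes, batches and stopping time to depend on the data. By conditioning, part (b) covers schedules drawn independently of the data, such as uniform sampling and random reshuffling. If the initialization is fixed in advance, choosing $\bar\theta=\theta^{(0)}$ removes the last term, so no burn-in is needed.

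**Corollary 2.1.** *If $P(\xi)\le P$, the first term of (3) is at most*

$$\frac{CLG}\alpha\sqrt{\frac{2\log(NP)}n}.$$

Thus (1) improves to $O(\sqrt{\log(nP)/n}+\xi)$ over all trajectories, and to $O(\sqrt{\log(2P)/n}+\xi)$ for a fixed schedule. Using all accuracies gives a further gain.

**Corollary 2.2.** *Suppose that $\log P(u)\le(G/u)^p$ for some $p>0$ and all $u>0$, and that $n\ge\kappa$. For a suitable $\xi$ and a constant $C_p$ depending only on $p$,*

$$\xi+\frac{\mathcal E(\xi)}{\sqrt n}\le C_pG\cdot\begin{cases}\kappa^{p/4}n^{-1/2},&p<2,\\ \sqrt{\kappa/n}\,\log(en),&p=2,\\ (\kappa/n)^{1/p},&p>2.\end{cases}$$

Under the same hypothesis, optimizing (1) gives $(\log n/(\eta n))^{1/(2+p)}$. The improvement is polynomial in $n$ for every $p$, even for constant $\eta$.

The proof of Theorem 2.1 has three parts. First, we attach to each parameter a short vector that records its pieces at the fine accuracies. In the enlarged space, a step of size $1/\beta$ is a contraction on each coarse piece, up to an error $\xi/\beta$, so Lemma 2.1 applies. Second, a shorter step is a convex combination of this step and the identity, and Gaussian width is linear under such combinations. Third, symmetrization converts the width estimate into (3). Appendix B gives the details.

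### 2.3 Optimality of the bound

Write $m_n(x):=\min\{1,\sqrt{x/n}\}$.

**Theorem 2.2.** *There is an absolute constant $c>0$ such that, for every $n$, there are problems satisfying Assumptions 1–3 with the properties below. Each conclusion holds with probability at least $1/24$.*

*(i) Given $\alpha,u>0$ and an integer $M\ge1$, one can have $\beta=\alpha$, $L=u$, $G=3u$, $B=u^2/(2\alpha)$, $P(0)\le M$ and $P(u)=1$. From some initialization, every schedule has generalization error at least*

$$c\,\frac{Lu}\alpha\,m_n(\log(2M)).$$

*(ii) One can have $P(0)=1$, with $\alpha,\beta,L,G,B$ absolute constants. From $\theta^{(0)}=0$, some index sequence has generalization error at least $c\sqrt{\log(2n)/n}$ whenever $\sum_s\eta_s\ge1$.*

*(iii) Given integers $k\ge1$ and $M\ge16$, one can have $\alpha=L=1$, $\beta=32k$, $G=7\sqrt k$, $B=2$, $P(0)\le kM+1$ and $P(5)\le k+1$. From some initialization, every schedule with $\eta_s\equiv1/\beta$ has generalization error at least $c\,m_n(k\log M)$.*

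**Remark.** Part (i) matches the term $(LG/\alpha)\sqrt{\log P/n}$. With $M\ge e^n$ and $u=\xi$, it also matches $L\xi/\alpha$. Part (ii) shows that $\log n$ is necessary in Theorem 2.1(a).

The exponents of $n$ in Corollary 2.2 are optimal as well. In (i), take $M=1$ and $u=G/3$ for $p\le2$, or $M=\lfloor e^n\rfloor$ and $u=Gn^{-1/p}/3$ for $p>2$. Then Assumption 3 holds with the given $G$, and $\log P(v)\le(G/v)^p$ for all $v$. The error is $\Omega\big((LG/\alpha)\,n^{-1/(2\vee p)}\big)$.

Part (iii) explains the rescaling by $\sqrt\kappa$ in $\mathcal E$. Suppose that Theorem 2.1 held with some $\Lambda(\kappa)$ in its place. In (iii), the modified integral at $\xi=0$ is at most

$$5\Lambda\sqrt{\log(kM+1)}+7\sqrt{k\log(k+1)}.$$

Take $\delta=1/48$ and $n=\lceil k\log M\rceil$, and let $t,M\to\infty$. The right side of (3) is asymptotically at most $5C\Lambda/\sqrt k$, while the lower bound tends to $c$. Hence $\Lambda=\Omega(\sqrt\kappa)$ for $\kappa=32k$.

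Theorem 2.2 is proved in Appendix E.

## 3 Applications

In this section the initialization is fixed in advance. As in Theorem 2.1, $N=2$ for a fixed schedule and $N=2n$ for a bound over all schedules. The proofs are in Appendix C.

### 3.1 Template estimation under time warping

A loss that minimizes over a latent variable has one piece for each value of that variable. Consider averaging curves that have been reparametrized in time. A sample is a $1$-Lipschitz function $z:[0,1]\to[-1,1]$. For nondecreasing $\varphi:[d]\to[0,1]$, let $v_{z,\varphi}=d^{-1/2}(z(\varphi(j)))_{j\in[d]}$, and set

$$f(\theta;z)=\tfrac12\min_\varphi\|\theta-v_{z,\varphi}\|^2,\qquad\Theta=\mathcal B_1^d(0).$$

The auxiliary gradient is $\theta-v_{z,\varphi}$ for a measurably chosen minimizer $\varphi$.

**Theorem 3.1.** *For step sizes in $(0,1]$, with probability at least $1-\delta$,*

$$|\hat F(\theta^{(t)})-F(\theta^{(t)})|\le C'\sqrt{\frac{\log(N/\delta)}n},$$

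*where $C'$ is an absolute constant.*

Here $\log P(u)=O(1/u)$, and this estimate cannot be improved uniformly in $d$. Inserting it into (1) gives only $\widetilde O((\eta n)^{-1/3})$.

### 3.2 Multi-index perturbations of strongly convex losses

Let $f(\theta;z)=h(\theta;z)+\ell(A_z\theta;z)$, where $h(\cdot;z)$ is $\alpha$-strongly convex and $\beta$-smooth, and $A_z$ is a matrix of rank at most $r$. The function $\ell$ need not be convex or smooth. We use $\nabla f=\nabla h+A_z^\top\nabla\ell$.

**Theorem 3.2.** *If Assumptions 1–3 hold and $\|A_z^\top\nabla\ell\|\le G$, then with probability at least $1-\delta$,*

$$|\hat F(\theta^{(t)})-F(\theta^{(t)})|\le\frac{C'LG}\alpha\sqrt{\frac{r\log(2\kappa)+\log N}n}+B\sqrt{\frac{2\log(2/\delta)}n}.$$

Theorem 3.1 of [PSE22] treats a ridge penalty $h$ and piecewise smooth $\ell$. With the other parameters fixed, its rate is $\sqrt{r\log^2n/(\eta n)}$. For a ridge penalty, the vector contraction inequality [Mau16] also avoids the logarithms. Theorem 3.2 allows $h$ to depend arbitrarily on the sample.

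## 4 Discussions

**Extension to contractive algorithms and unbounded gradients.** Consider an iteration $\theta^{(s)}=g(\theta^{(s-1)};z_{i_s})$ with $g:\Theta\times\mathcal Z\to\Theta$ Borel, and fix $\gamma\in[0,1)$. Let $Q(u)$ be the least number of cells needed so that, for every $z$, the map $g(\cdot;z)$ is within $u$ of a $\gamma$-Lipschitz map on each cell.

**Theorem 4.1.** *Under Assumptions 1 and 2, for every $\xi\ge0$, with probability at least $1-\delta$,*

$$
\begin{aligned}
|\hat F(\theta^{(t)})-F(\theta^{(t)})|\le{}&\frac{CL}{(1-\gamma)\sqrt n}\Big(3R\sqrt{\log N}+\int_0^{3R}\sqrt{\log Q\big(\xi\vee (u\sqrt{1-\gamma})\big)}\,du\Big)\\
&+\frac{4L\xi}{1-\gamma}+B\sqrt{\frac{2\log(2/\delta)}n}+4LRe^{-(1-\gamma)t/2}
\end{aligned}
$$

*for all initializations. Here $N=2$ for a fixed horizon and index sequence, and $N=2n$ for all of them simultaneously.*

*Proof.* The only property of the pieces used in Appendix B is that $\theta\mapsto\theta-\nabla h_p(\theta)/\beta$ is $(1-1/\kappa)$-Lipschitz on its cell. Apply that proof to the field $\theta-g(\theta;z)$, with $\beta=1$, $\alpha=1-\gamma$, $G=3R$ and $\eta_s\equiv1$. ∎

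For projected SGD with any constant $\eta\in(0,2/\beta)$, Lemma A.1 gives $Q(\eta u)\le P(u)$ with $\gamma=|1-\eta\alpha|\vee|1-\eta\beta|$. So, at a fixed step size, the improved rates in $n$ and $P$ hold without Assumption 3.

**Extension to larger varying step sizes.** By the same observation, Theorem 2.1 covers step sizes up to any $\bar\eta\in(1/\beta,2/\beta)$. Keep $P(\cdot)$ unchanged, and replace $(\alpha,\beta)$ in (3) and in $\kappa$ by $(\min\{\alpha,2/\bar\eta-\beta\},1/\bar\eta)$.

**Limitations.** Our leading term is linear in $L$, whereas that of [PSE22] is linear in $B$ and logarithmic in $L$. Their bound can therefore be smaller when $L$ is very large. Our constant $C$ comes from the majorizing measure theorem and is not optimized. A logarithmic gap remains at $p=2$.

The lower bounds concern the worst case over the stated class. Parts (i) and (iii) use a data-dependent initialization, part (i) has $L$ equal to the accuracy $u$, and part (iii) has a discontinuous $f_0$. Narrower classes may admit better rates. Finally, we do not bound the optimization error.

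## A Technical results

We use the elementary identities

$$w(\operatorname{conv}K)=w(K),\quad w(K\times K')=w(K)+w(K'),\quad w(aK+bK')=aw(K)+bw(K')\quad(a,b\ge0).$$

A set of $M$ unit vectors has width at most $\sqrt{2\log M}$. A $1$-Lipschitz map does not increase width, by the Sudakov–Fernique inequality.

**Lemma A.1.** *If $h$ is $\alpha$-strongly convex and $\beta$-smooth on $\Theta$, then $\theta\mapsto\theta-\eta\nabla h(\theta)$ is Lipschitz with constant $|1-\eta\alpha|\vee|1-\eta\beta|$.*

*Proof.* Near a segment in the interior of $\Theta$, mollifications of $h$ have Hessians between $\alpha I$ and $\beta I$. Integrating along the segment proves the claim for them. Pass to the limit, and extend to the boundary by continuity of $\nabla h$. ∎

**Lemma A.2.** *Let $A\subseteq\mathbb R^k$, and let $S:A\to\mathbb R^k$ be $1$-Lipschitz with $\|Sx-x\|\le D$. Then $S$ extends to $\mathbb R^k$ with both properties.*

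*Proof.* If $A$ is empty, use the identity. Otherwise, recall that $J$ is firmly nonexpansive if $2J-I$ is $1$-Lipschitz. By [Bau07, Corollary 5], a firmly nonexpansive $J:A\to\mathbb R^k$ has a firmly nonexpansive extension $\tilde J$ to $\mathbb R^k$ with range in $\overline{\operatorname{conv}}\,J(A)$. Apply this to $J=(I-S)/2$, and take $I-2\tilde J$. ∎

**Lemma A.3 (Talagrand's comparison inequality [Ver18, Corollary 8.6.3]).** *Let $(X_x)_{x\in K}$ be a centered process satisfying $\mathbb Ee^{\lambda(X_x-X_y)}\le e^{\lambda^2b^2\|x-y\|^2/2}$ for all $\lambda,x,y$. Then $\mathbb E\sup_KX_x\le C_0\,b\,w(K)$, where $C_0$ is absolute.*

**Lemma A.4.** *With probability at least $1/12$, the largest of $M$ independent averages of $n$ uniform signs is at least $\frac16m_n(\log(2M))$.*

*Proof.* A sum $\Sigma$ of $b$ signs has $\mathbb E\Sigma^4\le3b^2$. The Paley–Zygmund inequality and symmetry give $\mathbb P(\Sigma\ge\sqrt b/2)\ge3/32>1/11$.

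Let $k=\min\{n,1+\lfloor\log_{11}M\rfloor\}$, and split $n$ signs into $k$ blocks of size at least $n/(2k)$. With probability at least $11^{-k}\ge1/(11M)$, their average is at least $\sqrt{k/(8n)}$. One of the $M$ averages achieves this with probability at least $1-e^{-1/11}\ge1/12$. Finally, $k\ge\frac14\min\{n,\log(2M)\}$. ∎

## B Proofs of results in Section 2

### B.1 From localized widths to generalization

We localize after introducing a ghost sample, following [FGK+19, SEHKS23]. Given samples $S=(z_i)$ and $S'=(z_i')$ and signs $\sigma\in\{\pm1\}^n$, let $S_\sigma$ use $z_i$ when $\sigma_i=1$ and $z_i'$ otherwise.

**Lemma B.1.** *Let Assumptions 1 and 2 hold. Consider a family of algorithms $\theta_\omega:\mathcal Z^n\to\Theta$ and numbers $r_\omega\ge0$. Suppose that for every $S,S'$ there is $K\subseteq\Theta$ such that*

$$w(K)\le W,\qquad\operatorname{dist}(\theta_\omega(S_\sigma),K)\le r_\omega\quad\text{for all }\omega,\sigma.$$

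*Then, with probability at least $1-\delta$, every $\omega$ satisfies*

$$|(\hat F-F)(\theta_\omega(S))|\le\frac{2C_0LW}{\sqrt n}+B\sqrt{\frac{2\log(2/\delta)}n}+2Lr_\omega.$$

*Proof.* Let $S'$ be an independent copy of $S$, and define

$$\Delta(S)=\sup_\omega\{(\hat F_S-F)(\theta_\omega(S))-2Lr_\omega\}.$$

Define $\Delta(S,S')$ in the same way, with $\hat F_{S'}$ in place of $F$. Then $\Delta(S)\le\mathbb E_{S'}\Delta(S,S')$. For $\lambda>0$ and uniform $\sigma$, Jensen's inequality and exchangeability give

$$\mathbb Ee^{\lambda\Delta(S)}\le\mathbb E_{S,S'}\mathbb E_\sigma e^{\lambda\Delta(S_\sigma,S_{-\sigma})}.$$

Fix $S,S'$ and a corresponding $K$. The process

$$X_\theta=\frac1n\sum_i\sigma_i\big(f(\theta;z_i)-f(\theta;z_i')\big)$$

is $2L$-Lipschitz in $\theta$, since $f_0$ cancels. Hence $\Delta(S_\sigma,S_{-\sigma})\le\sup_KX_\theta$.

By Hoeffding's lemma, Lemma A.3 applies with $b=2L/\sqrt n$. Changing one sign changes $\sup_KX_\theta$ by at most $2B/n$. The exponential form of the bounded differences inequality therefore yields

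$$\mathbb E_\sigma e^{\lambda\Delta(S_\sigma,S_{-\sigma})}\le\exp\Big(\frac{2\lambda C_0LW}{\sqrt n}+\frac{\lambda^2B^2}{2n}\Big).$$

This holds for each $S,S'$, so $K$ need not be chosen measurably. Chernoff's bound proves the upper deviation with failure probability $\delta/2$. The lower deviation follows by replacing the evaluated loss with $-f$. ∎

### B.2 Width estimate for one step

Fix $\xi\in(0,G]$ with $P(\xi)<\infty$, and put

$$T_z(\theta)=\theta-\frac{\nabla f(\theta;z)}\beta,\qquad\rho=1-\frac1{2\kappa},\qquad W_N=\frac{18}\alpha\Big(G\sqrt{\log(N+1)}+2\mathcal E(\xi)\Big).$$

For a family $\mathcal G$ of maps, write $\mathcal G(K)=\bigcup_{\Gamma\in\mathcal G}\Gamma(K)$.

**Lemma B.2.** *There are finite families $\mathcal G_z$, $z\in\mathcal Z$, of $\rho$-Lipschitz maps $\mathbb R^d\to\mathbb R^d$ with the following properties.*

1. *Each family contains $\Gamma_0(x)=\rho x+(1-\rho)\bar\theta$.*
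2. *For each $\theta\in\Theta$, some $\Gamma\in\mathcal G_z$ satisfies $\|\Gamma(\theta)-T_z(\theta)\|\le\xi/\beta$.*
3. *For any $z_1,\dots,z_N$ and nonempty bounded $K$,*

$$w\Big(\bigcup_{i=1}^N\mathcal G_{z_i}(K)\Big)\le\rho\,w(K)+(1-\rho)W_N.\tag{4}$$

*Proof.* **Step 1: Recording the pieces.** We use dyadic scales, as in chaining [Dud67]. Let $u_j=2^{-j}G/\sqrt\kappa$, and let $m\ge0$ be the first index with $u_m\le\xi$. For $0\le j\le m$, set $P_j=P(\xi\vee u_j)$.

Fix $z$ and choose an approximation at each accuracy $\xi\vee u_j$. Let $p_j(\theta)\in[P_j]$ label the cell containing $\theta$. Let $T^j(\theta)$ be the gradient step of size $1/\beta$ on the corresponding piece. Then

$$\|T^j(\theta)-T_z(\theta)\|\le(\xi\vee u_j)/\beta.$$

By Lemma A.1, $T^j$ is $\gamma$-Lipschitz on each of its cells, where $\gamma=1-1/\kappa\le\rho^2$.

Let $E=\mathbb R^{P_1}\times\dots\times\mathbb R^{P_m}$ have standard basis $(e_{j,p})$, and put $c_j=6G2^{-j}/\beta$. Define

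$$\tau(\theta)=\sum_{j=1}^mc_je_{j,p_j(\theta)},\qquad V=\Big\{\sum_{j=1}^mc_je_{j,p_j}:p_j\in[P_j]\Big\}.$$

If $m=0$, then $E=V=\{0\}$. The set $V$ does not depend on $z$, and

$$\|\tau(\theta)\|^2\le\frac{12G^2}{\beta^2},\qquad w(V)\le\sum_{j=1}^mc_j\sqrt{2\log P_j}.$$

**Step 2: Contraction in the enlarged space.** We claim that $p_0(\theta)=p_0(\theta')$ implies

$$\|T^m\theta-T^m\theta'\|^2\le\rho^2\|\theta-\theta'\|^2+\|\tau(\theta)-\tau(\theta')\|^2.\tag{5}$$

If all labels agree, this follows from the Lipschitz property of $T^m$. Otherwise, let $j\ge1$ be the first level at which they differ. The points share a cell at level $j-1$, and $u_{j-1}>\xi$. Thus $\|T^m-T^{j-1}\|\le2u_{j-1}/\beta$ pointwise, which gives

$$\|T^m\theta-T^m\theta'\|\le\gamma\|\theta-\theta'\|+4u_{j-1}/\beta.$$

By convexity, $(\gamma a+b)^2\le\gamma a^2+\kappa b^2$. The squared distance is therefore at most

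$$\gamma\|\theta-\theta'\|^2+64G^24^{-j}/\beta^2.$$

Since $\|\tau(\theta)-\tau(\theta')\|^2\ge2c_j^2=72G^24^{-j}/\beta^2$, (5) follows.

For $p\in[P_0]$, define

$$S_{z,p}(\rho\theta,\tau(\theta))=(T^m\theta,0)\qquad\text{whenever }p_0(\theta)=p.$$

By (5), this map is $1$-Lipschitz on its domain in $\mathbb R^d\times E$. Moreover,

$$\|T^m\theta-\rho\theta\|\le\frac{\alpha R/2+\|\nabla f(\theta;z)\|+\xi}\beta\le\frac{2G}\beta.$$

Its displacement is thus at most $\sqrt{4+12}\,G/\beta=4G/\beta$. Extend it to $\mathbb R^d\times E$ by Lemma A.2. Also let $S_{z,0}$ be translation by $((1-\rho)\bar\theta,0)$. This map obeys the same bounds and does not depend on $z$.

**Step 3: The families.** Let $\pi_1$ be the projection onto $\mathbb R^d$, and set

$$\mathcal G_z=\{x\mapsto\pi_1S_{z,p}(\rho x,v):0\le p\le P_0,\ v\in V\}.$$

These maps are $\rho$-Lipschitz. Property 1 follows from $p=0$, and property 2 from $(p,v)=(p_0(\theta),\tau(\theta))$.

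For property 3, apply Lemma 2.1 to $\rho K\times V$ and the at most $NP_0+1\le(N+1)P_0$ maps $S_{z_i,p}$. The left side of (4) is at most

$$
\begin{aligned}
&\rho w(K)+w(V)+\frac{2\sqrt2\,\pi G}\beta\sqrt{\log((N+1)P_0)}\\
&\qquad\le\rho w(K)+\frac9\beta\Big(G\sqrt{\log(N+1)}+\sum_{j=0}^m2^{-j}G\sqrt{\log P_j}\Big).
\end{aligned}
$$

On $[2^{-j-1}G,2^{-j}G]$, the integrand of $\mathcal E(\xi)$ is at least $\sqrt{\log P_j}$. The last sum is therefore at most $2\mathcal E(\xi)$. Since $1-\rho=\alpha/(2\beta)$, this proves (4). ∎

### B.3 One invariant set for all schedules

Fix $S,S'$, and let $\mathcal C(K)$ be the convex hull of the sets $\mathcal G_z(K)$ over the $2n$ points of these samples. We use a convex version of Hutchinson's attractor [Hut81]. The comparison between step sizes adapts the resolvent identity for monotone operators [Bre73].

**Lemma B.3.** *There is $K\subseteq\Theta$ with $\bar\theta\in K$ and $w(K)\le W_{2n}$ such that*

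$$\Pi((1-\lambda)x+\lambda y)\in K\qquad\text{for all }x\in K,\ y\in\mathcal C(\{x\}),\ \lambda\in(0,1].$$

*Proof.* For $\epsilon\in(0,1]$, define

$$\mathcal H_\epsilon(A)=\operatorname{conv}\Pi\big((1-\epsilon)A+\epsilon\,\mathcal C(A)\big)$$

on the nonempty compact convex subsets of $\Theta$. These form a complete space in the Hausdorff metric, and $\mathcal H_\epsilon$ contracts it by the factor $1-\epsilon(1-\rho)$. Let $K_\epsilon$ be the fixed point. By (4),

$$w(K_\epsilon)\le(1-\epsilon)w(K_\epsilon)+\epsilon\big(\rho w(K_\epsilon)+(1-\rho)W_{2n}\big),$$

so $w(K_\epsilon)\le W_{2n}$.

We next show that $\mathcal H_\lambda(K_\epsilon)\subseteq K_\epsilon$ for $\lambda\in[\epsilon,1]$. Take $x\in K_\epsilon$ and $y\in\mathcal C(K_\epsilon)$, and set

$$b=(1-\lambda)x+\lambda y,\qquad\mu=\epsilon/\lambda,\qquad J(x')=\Pi((1-\mu)x'+\mu b).$$

The argument of $\Pi$ is $(1-\mu)x'+(\mu-\epsilon)x+\epsilon y$. Since $K_\epsilon$ is convex and fixed by $\mathcal H_\epsilon$, the map $J$ preserves $K_\epsilon$. It is $(1-\mu)$-Lipschitz on $\mathbb R^d$. It also fixes $\Pi(b)$, because the whole segment from $\Pi(b)$ to $b$ projects to $\Pi(b)$. The iterates of $J$ from $x$ thus converge to $\Pi(b)$, which must lie in $K_\epsilon$. This proves the inclusion.

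Iterating the monotone map $\mathcal H_\lambda$ from $K_\epsilon$ now gives $K_\lambda\subseteq K_\epsilon$. Hence $K=\bigcup_{j\ge1}K_{1/j}$ is an increasing union, and $w(K)\le W_{2n}$ by monotone convergence. Given $x\in K$ and $\lambda>0$, choose $\epsilon=1/j\le\lambda$ with $x\in K_\epsilon$. The inclusion above then gives the required invariance. Finally, $K_1$ is closed and invariant under $\Gamma_0$, whose iterates converge to $\bar\theta$. So $\bar\theta\in K$. ∎

### B.4 Proof of Theorem 2.1

We may assume $\mathcal E(\xi)<\infty$. We may also assume $\xi\le G$, since $\mathcal E(G)=0$. The case $\xi=0$ follows by letting $\xi\downarrow0$, using $\mathcal E(\xi)\le\mathcal E(0)$ and continuity of probability along decreasing events. So let $\xi\in(0,G]$, in which case $P(\xi)<\infty$.

With $\lambda_s=\beta\eta_s\in(0,1]$, the update (2) becomes

$$\theta^{(s)}=\Pi\Big((1-\lambda_s)\theta^{(s-1)}+\lambda_s\sum_iq_{s,i}T_{z_i}(\theta^{(s-1)})\Big).$$

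As in [PSE22], we compare it with an auxiliary sequence that follows the pieces of the true trajectory. Choose $\Gamma_{s,i}\in\mathcal G_{z_i}$ by property 2 of Lemma B.2 at the point $\theta^{(s-1)}$. Put $\phi_0=\bar\theta$ and

$$\phi_s=\Pi\Big((1-\lambda_s)\phi_{s-1}+\lambda_s\sum_iq_{s,i}\Gamma_{s,i}(\phi_{s-1})\Big).$$

Since $\Pi$ is $1$-Lipschitz and $\lambda_s(1-\rho)=\alpha\eta_s/2$,

$$\|\theta^{(s)}-\phi_s\|\le(1-\alpha\eta_s/2)\|\theta^{(s-1)}-\phi_{s-1}\|+\eta_s\xi.$$

Induction gives

$$\|\theta^{(t)}-\phi_t\|\le\frac{2\xi}\alpha+\|\theta^{(0)}-\bar\theta\|e^{-\frac\alpha2\sum_s\eta_s}=:r_\omega,$$

where $\omega$ denotes the initialization and schedule. The same construction applies to every mixed sample $S_\sigma$.

For (a), all the resulting auxiliary sequences stay in the set of Lemma B.3, whose width is at most $W_{2n}$.

For (b), fix the schedule. Let $A_0=\{\bar\theta\}$ and

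$$A_s=\Pi\Big((1-\lambda_s)A_{s-1}+\lambda_s\sum_iq_{s,i}\big(\mathcal G_{z_i}(A_{s-1})\cup\mathcal G_{z_i'}(A_{s-1})\big)\Big),$$

where the sums are Minkowski sums. Then $\phi_s\in A_s$ for every initialization and every $\sigma$. By (4) with $N=2$,

$$w(A_s)\le(1-\alpha\eta_s/2)\,w(A_{s-1})+(\alpha\eta_s/2)\,W_2.$$

As $w(A_0)=0$, we obtain $w(A_t)\le W_2$.

In both cases Lemma B.1 applies. For $N\ge2$ we have $W_N\le\frac{36}\alpha(G\sqrt{\log N}+\mathcal E(\xi))$, which gives (3) with $C=72C_0$. ∎

### B.5 Proofs of Corollaries 2.1 and 2.2

Corollary 2.1 follows from $\mathcal E(\xi)\le G\sqrt{\log P(\xi)}$.

For Corollary 2.2 with $p<2$, take $\xi=0$. Direct integration gives $\mathcal E(0)\le\frac2{2-p}G\kappa^{p/4}$. For $p\ge2$, take $\xi=G(\kappa/n)^{1/p}\le G$. Substituting $v=u/\sqrt\kappa$ gives

$$\mathcal E(\xi)\le\sqrt\kappa\Big(\xi(G/\xi)^{p/2}+\int_\xi^G(G/v)^{p/2}dv\Big).$$

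The right side equals $G\sqrt\kappa\,(1+\frac12\log(n/\kappa))$ for $p=2$, and is at most $\frac p{p-2}\xi\sqrt n$ for $p>2$. ∎

## C Proofs of results in Section 3

### C.1 Proof of Theorem 3.1

The assumptions hold with $f_0=\frac12\|\cdot\|^2$, $\alpha=\beta=L=1$, $B=2$ and $G=3$. By [VW96, Theorem 2.7.5], the monotone functions with values in $[0,1]$ have a $u$-cover of size $e^{C_1/u}$ in $L^2$ of any probability measure, with $C_1$ absolute. Since $z$ is $1$-Lipschitz, the set $\{v_{z,\varphi}\}_\varphi$ has a Euclidean $u$-cover of that size.

Each center $v$ supplies a piece $\frac12\|\theta-v\|^2$, so $\log P(u)\le C_1/u$. Thus $\mathcal E(0)\le2\sqrt{3C_1}$, and Theorem 2.1 applies with $\xi=0$ and $\bar\theta=\theta^{(0)}$. ∎

To see that the estimate on $P$ is sharp, take $z(s)=s$ and $\varphi(j)=(j-1+b_j)/d$. Let $b$ range over at least $e^{d/8}$ binary words at mutual Hamming distance at least $d/4$. The resulting points $v_{z,\varphi}$ are $1/(2d)$-separated, and $\nabla f$ vanishes at each. By strong convexity, no two share a cell when $u<1/(4d)$. For such $u$, $\log P(u)\ge d/8$.

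### C.2 Proof of Theorem 3.2

For fixed $z$, the vector $A_z^\top\nabla\ell$ lies in a ball of radius $G$ and dimension at most $r$. Take a $u$-cover of this ball with at most $(1+2G/u)^r$ centers $v$, and use the pieces $h(\theta;z)+\langle v,\theta\rangle$. Jensen's inequality gives

$$\mathcal E(0)\le G\sqrt r\int_0^1\sqrt{\log(3\sqrt\kappa/s)}\,ds\le G\sqrt{r\log(3e\sqrt\kappa)}.$$

Apply Theorem 2.1 with $\xi=0$ and $\bar\theta=\theta^{(0)}$. ∎

## D Comparison with existing bounds

The table suppresses $\alpha,\beta,L,G,B,R,\delta$ and burn-in terms. The earlier bounds use a constant step size $\eta\le1/\beta$.

| Setting | Earlier bound | This paper |
|---|---|---|
| $P(\xi)\le P$, all trajectories | $\sqrt{\frac{\log n\log(nP)}{\eta n}}+\xi$ [PSE22] | $\sqrt{\frac{\log(nP)}n}+\xi$ |
| $P(\xi)\le P$, fixed schedule | $\sqrt{\frac{\log n}{\eta n}}$, stated for $P=1$, $\xi=0$ [SEHKS23] | $\sqrt{\frac{\log(2P)}n}+\xi$ |
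| $\log P(u)\lesssim u^{-p}$, $p<2$, fixed schedule | $\big(\frac{\log n}{\eta n}\big)^{1/(2+p)}$, from (1) | $n^{-1/2}$ |
| $\log P(u)\lesssim u^{-p}$, $p>2$, all trajectories | $\big(\frac{\log n}{\eta n}\big)^{1/(2+p)}$, from (1) | $n^{-1/p}$ |

## E Lower bounds: Proof of Theorem 2.2

### E.1 Number of pieces and approximation error

Let $R=u/\alpha$ and $\Theta=\mathcal B_R^M(0)$. For $z$ uniform on $\{1,2\}^M$, set

$$f(\theta;z)=\frac\alpha2\|\theta\|^2-\frac u2\max_{j\in[M]}z(j)\theta_j.$$

This is a minimum of $M$ quadratics, and we use the gradient of the first active one. That gradient is within $u$ of $\alpha\theta$. The stated parameters follow with $f_0=\frac\alpha2\|\cdot\|^2$.

At $\theta=ae_j$ with $a\in[R/2,R]$, the maximum is attained only at $j$. The update stays on this axis and replaces $a$ by

$$(1-\alpha\eta_s)a+\alpha\eta_s\,\frac R2\sum_iq_{s,i}z_i(j)\in[R/2,R].$$

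Each of these $M$ segments is therefore invariant under every schedule. On the $j$-th segment,

$$F-\hat F=\frac{ua}2\Big(\frac1n\sum_iz_i(j)-\frac32\Big).$$

By Lemma A.4, with probability at least $1/12$, this is at least $\frac{u^2}{48\alpha}m_n(\log(2M))$ throughout some segment. Initialize there. This proves (i).

### E.2 Data-dependent indices

Let $d=n^2$ and $\Theta=\mathcal B_2^d(0)$. For $z=(J,\epsilon)$ uniform on $[d]\times\{0,1\}^d$, set

$$f(\theta;z)=\frac12\sum_{j=1}^d(1+\epsilon(j))\theta_j^2-2\theta_J.$$

Then $P(0)=1$ with $\alpha=1$ and $\beta=2$, and $L,G,B$ are absolute constants.

Run SGD from $0$ using only $z_i$, and write $j=J_i$ and $b=1+\epsilon_i(j)$. The iterate is $ae_j$, where

$$a=\frac2b\Big(1-\prod_s(1-b\eta_s)\Big)\in[1/2,2]\qquad\text{if }\sum_s\eta_s\ge1.$$

The empirical frequency of $j$ is at least $1/n\ge1/d$. Therefore

$$(F-\hat F)(ae_j)\ge\frac{a^2}2\Big(\frac12-\frac1n\sum_{l=1}^n\epsilon_l(j)\Big).$$

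With probability at least $1/2$, the indices $J_1,\dots,J_n$ are distinct. Conditionally on them, apply Lemma A.4 to these $n$ coordinates. This proves (ii).

### E.3 Dependence on the condition number

We construct $M^{\Omega(k)}$ separated periodic orbits that share $k$ pieces at constant accuracy.

**The orbits.** Greedy selection gives a code $\mathcal A\subseteq[M]^{\mathbb Z_k}$ with mutual Hamming distances at least $k/2$ and

$$|\mathcal A|\ge\frac{M^k}{2^kM^{k/2}}\ge M^{k/4}.$$

Let $\Theta=\mathcal B_2^{kM}(0)$, with basis $(e_{j,l})_{j\in\mathbb Z_k,l\in[M]}$. Put

$$\eta=\frac1\beta=\frac1{32k},\qquad b=1-(1-\eta)^k\le\frac1{32},\qquad\mu=\frac b{\eta\sqrt k}\le\sqrt k.$$

For $a\in\mathcal A$ and $s\in\mathbb Z_k$, define

$$x_a=\frac1{\sqrt k}\sum_je_{j,a_j},\qquad x_{a,s}=\frac1{\sqrt k}\sum_j(1-\eta)^{(s-1-j)\bmod k}e_{j,a_j}.$$

The points $x_{a,s}$ are distinct. Also $\|x_a-x_{a'}\|\ge1$ for $a\ne a'$, and $\|x_{a,s}-x_a\|\le b$. Checking each coordinate gives

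$$x_{a,s+1}=x_{a,s}-\eta(x_{a,s}-\mu e_{s,a_s}).\tag{6}$$

**The loss.** Choose disjoint open balls $U_{a,s}$ around $x_{a,s}$, of radius at most $1/\beta$. Set

$$f_0(\theta)=\begin{cases}\frac12\|\theta\|^2-\mu\theta_{s,a_s},&\theta\in U_{a,s},\\ \|\theta\|^2,&\text{outside all these balls}.\end{cases}$$

Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/16]$ and to $0$ on $[1/4,\infty)$. Let $\chi(y)=c_0\zeta(\|y\|^2)$, with an absolute $c_0\in(0,1]$ small enough that $\|\nabla\chi\|\le1$ and $\|\nabla^2\chi\|_{\mathrm{op}}\le1$. For $z$ uniform on $\{\pm1\}^{\mathcal A}$, put

$$f(\theta;z)=f_0(\theta)+\sum_{a\in\mathcal A}z(a)\chi(\theta-x_a),$$

with the gradient taken piecewise.

The supports of the bumps have disjoint interiors, and their sum is constant on each $U_{a,s}$. Thus $L=1$, $B=2$ and $G=7\sqrt k$ are admissible. Outside the balls, $f$ agrees with a function whose Hessian lies between $I$ and $3I$. On $U_{a,s}$, its gradient is $\theta-\mu e_{s,a_s}$. Hence $P(0)\le kM+1$.

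**The coarse approximation.** We use [THG17, Theorem 4]: finitely many triples $(y_a,g_a,v_a)$ are the points, gradients and values of a convex $\Lambda$-smooth function if and only if

$$v_{a'}\ge v_a+\langle g_a,y_{a'}-y_a\rangle+\frac{\|g_a-g_{a'}\|^2}{2\Lambda}\qquad\text{for all }a,a'.$$

Fix $s$, and take $y_a=x_{a,s}$, $v_a=0$, $g_a=4x_a-\mu e_{s,a_s}$ and $\Lambda=\beta-1$. For $a\ne a'$,

$$\langle g_a,y_a-y_{a'}\rangle\ge2(1-b)-\frac\mu{\sqrt k}\ge\frac{15}{16},\qquad\frac{\|g_a-g_{a'}\|^2}{2\Lambda}\le\frac{50k}{62k}<\frac{15}{16}.$$

So an interpolant $\tilde h_s$ exists. The function $h_s=\frac12\|\cdot\|^2+\tilde h_s$ is $1$-strongly convex and $\beta$-smooth. On each $U_{a,s}$,

$$\|\nabla f-\nabla h_s\|\le4\|x_a\|+(\beta-1)/\beta\le5.$$

Together with the outside piece, this gives $P(5)\le k+1$.

**The error.** By (6), SGD started at $x_{a,0}$ stays on the orbit $\{x_{a,s}\}_s$, whatever samples it uses. On this orbit, $\hat F-F=\frac{c_0}n\sum_iz_i(a)$. By Lemma A.4, with probability at least $1/12$, some $a\in\mathcal A$ makes this at least $\frac{c_0}{12}m_n(k\log M)$. This proves (iii). ∎
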